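\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AX}{\mathop{\mathsf{AX}}\nolimits}
\newcommand{\AF}{\mathop{\mathsf{AF}}\nolimits}
\newcommand{\AG}{\mathop{\mathsf{AG}}\nolimits}
\newcommand{\EX}{\mathop{\mathsf{EX}}\nolimits}
\newcommand{\EF}{\mathop{\mathsf{EF}}\nolimits}
\newcommand{\EG}{\mathop{\mathsf{EG}}\nolimits}
\newcommand{\AU}{\mathbin{\mathsf{AU}}}
\newcommand{\AR}{\mathbin{\mathsf{AR}}}
\newcommand{\EU}{\mathbin{\mathsf{EU}}}
\newcommand{\ER}{\mathbin{\mathsf{ER}}}
\newcommand{\M}{\mathcal M}
\newcommand{\Ops}{\mathcal O}
\newcommand{\Ex}{\mathcal E}
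\newcommand{\DelP}{\mathsf{DelP}}
\newcommand{\DelNP}{\mathsf{DelNP}}
\newcommand{\IncP}{\mathsf{IncP}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\Enum}{\textnormal{E-\textsc{Submodels}}}
\newcommand{\Exist}{\exists\textnormal{\textsc{Submodel}}}

\title{Submodel Enumeration for CTL:\\ All Boolean and Operator Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The submodels of a Kripke structure that satisfy a CTL formula are the ways of repairing a system by removing behaviour.
Fröhlich and Meier proved that enumerating them is $\DelNP$-complete for every nonempty set of CTL operators when all Boolean connectives are available.
They left open the classification of the $7\cdot2^{10}=7168$ fragments that arise when the connectives are restricted too.
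We show that $6995$ of these fragments are $\DelNP$-complete, that $166$ have polynomial delay, and that six more can be enumerated in incremental polynomial time.
The one remaining fragment uses $\AG$, $\EG$ and disjunction.
Its first $N$ solutions can be listed in time $n^{O(\log N)}$, yet it has no output-polynomial algorithm unless $\FPT=\Wone$.
We also prove that, in every fragment, deciding whether a satisfying submodel exists is in $\Ptime$ or $\NP$-complete.
\end{abstract}

\section{Introduction}
In program verification, a system is commonly described by a Kripke structure and its specification by a formula of Computation Tree Logic (CTL).
When model checking reports a violation, one may try to repair the system by disabling states and transitions.
A designer will usually want to compare several repairs.
This leads to the problem of listing all submodels of a structure that satisfy a formula.

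\begin{example}
Suppose the root of a structure has two successors $x$ and $\bar x$, each of which only has a loop.
There are three submodels.
The formula $\EF x$ holds in the two that contain $x$, while $\AF x$ and $\AG\lnot\bar x$ hold only in the one without $\bar x$.
Existential operators thus ask for transitions to be kept, and universal operators ask for transitions to be removed.
\end{example}

Fröhlich and Meier~\cite{FM24} showed that the problem is complete for the class $\DelNP$ of hard enumeration problems, whichever nonempty set of CTL operators is allowed.
Their theorem assumes that all Boolean connectives are present.
They noted which connectives their reductions use, and they identified two tractable fragments: the existential operators with $\land$ and $\lor$, and $\{\AF,\AG\}$ without connectives.
They proposed to classify all combinations of the seven Boolean fragments with the $2^{10}$ sets of operators.

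\paragraph*{Contributions.}
We carry out this classification (Table~\ref{tab} and Theorem~\ref{thm:main}).
The main theorem of~\cite{FM24} is the last row of the table.
Assuming $\FPT\ne\Wone$, the result determines exactly which fragments can be enumerated in incremental polynomial time.
For six of these we leave open whether polynomial delay is possible.

Three fragments deserve mention.
The fragment $\{\AF,\EX\}$ is hard without any connective, already for formulas $\AF\EX^kp$.
For $\{\AF,\AG,\EG,\lor\}$ the existence of a solution can be decided in polynomial time, but enumeration is $\DelNP$-complete.
Finally, $\{\AG,\EG,\lor\}$ is intermediate: under the Exponential Time Hypothesis it is neither output-polynomial nor $\DelNP$-hard.
Under that hypothesis, therefore, there is no dichotomy between $\DelP$ and $\DelNP$-completeness.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
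\toprule
connectives & in $\DelP$ for subsets of & in $\IncP$ for subsets of\\
\midrule
none & $\Ex$, $\{\AF,\AG,\EF,\EG\}$, $\{\AG,\EX,\EF,\EG\}$ &\\
$\lnot$ & $\{\AF,\AG,\EF,\EG\}$ &\\
$\land$ & $\Ex$, $\{\AG,\EG\}$ &\\
$\lor$ & $\Ex$, $\{\AF,\EF\}$ & $\{\AF,\AG,\EF\}$, $\{\AF,\EF,\EG\}$\\
$\land,\lor$ & $\Ex$ &\\
$\oplus$ & $\emptyset$ &\\
$\land,\lor,\lnot$ & $\emptyset$ &\\
\bottomrule
\end{tabular}
\caption{The tractable operator sets, where $\Ex=\{\EX,\EF,\EG,\EU,\ER\}$.
The fragment $\{\AG,\EG,\lor\}$ is the intermediate case.
All other fragments are $\DelNP$-complete.}
\label{tab}
\end{table}

\paragraph*{Related works.}
Attie and Saklawi~\cite{AS07} proved that repair by deletion is $\NP$-complete for full CTL.
Submodel enumeration for modal logic is studied in~\cite{FM22}.
Bauland et al.~\cite{BMS} classified fragments of LTL model checking by connectives and operators, and we use one of their algorithms.
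Krebs, Meier and Mundhenk~\cite{KMM} studied such fragments for CTL model checking.
The idea of collapsing strings of operators is taken from their work and from~\cite{FM24}.
Backtracking with an extension test and generating new solutions from known ones are standard methods; see~\cite{JYP,CS}.

\paragraph*{Organisation.}
After the preliminaries, Section~\ref{sec:hard} proves the lower bounds.
Section~\ref{sec:delay} gives the polynomial-delay algorithms, and Section~\ref{sec:disj} treats the remaining fragments with disjunction.
Section~\ref{sec:main} assembles the classification.

\section{Preliminaries}

\paragraph*{Computation Tree Logic.}
A \emph{model} $\M=(W,R,\eta,r)$ has a finite set $W$ of states, a total edge relation $R$, a labelling $\eta$ and a root $r$, from which we assume all states to be reachable.
The ten CTL operators have their usual semantics.
In particular, $\alpha\ER\beta$ says that on some path $\beta$ holds forever, or up to and including a state that satisfies $\alpha$.
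The dual pairs under negation are $\AX/\EX$, $\AF/\EG$, $\AG/\EF$, $\AU/\ER$ and $\AR/\EU$.
Any set of states can be named by a fresh proposition, so we use states and sets of states as \emph{atoms}.

A \emph{submodel} is a subgraph that contains $r$, is total, and has all its states reachable from $r$.
These are the connected submodels of~\cite{FM24}, and we identify them with their edge sets.
A \emph{solution} for $\varphi$ is a submodel whose root satisfies $\varphi$.
The problem $\Enum$ asks to list all solutions for given $\M$ and $\varphi$, and $\Exist$ asks whether there is one.
The allowed operators and connectives are written in parentheses.

A \emph{sink} is a state whose only edge is a loop.
A state \emph{branches} if it has at least two successors, and a \emph{lasso} is a submodel without branching states.
The \emph{cone} of a state is the subgraph reachable from it.
If the edge $e$ leaves a branching state of $H$, then $H-e$ is obtained by deleting $e$ and everything that becomes unreachable.
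An \emph{ear} of $H$ is a path $P$ of $\M$ that starts in $H$ with an edge not in $H$, and stops as soon as it reaches $H$ again or repeats a state.
Then $H+P$ is a submodel.
The ear \emph{meets} a set if one of its states after the initial one lies in that set.

\paragraph*{Boolean fragments.}
Constants can be simulated by atoms.
By Post's classification, a finite set $B$ of Boolean functions, together with the constants, generates the same functions as exactly one of the seven rows of Table~\ref{tab}; see~\cite[Section~2]{BMS}.
It suffices to treat these seven sets of connectives, for the following reasons.

Lower bounds transfer to $B$ because $\land$, $\lor$ and $\lnot$, when expressible, have representations that use each argument once~\cite[proof of Lemma~2.4]{BMS}.
In the row of $\oplus$, such a representation comes from fixing all but two essential arguments of an affine function, and negating if necessary.
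Upper bounds transfer because in the first four rows each member of $B$ is a constant, a possibly negated argument, or a conjunction or disjunction of arguments.
In the fifth row we only use monotonicity, and in the last two rows the tractable case is propositional.

\paragraph*{Enumeration complexity.}
As in~\cite{FM24}, algorithms run on random access machines without a space bound.
Let $n$ be the input length.
A problem is in $\DelP$ if its solutions can be listed without repetition, with time polynomial in $n$ before, between and after the outputs.
It is in $\IncP$ if, given $N$ solutions, one can find another or report that there is none in time polynomial in $n+N$.
It is \emph{output-polynomial} if all solutions can be listed in time polynomial in $n$ and their number.
Each of these properties implies the next.

\paragraph*{Hard enumeration.}
The class $\DelNP$ is defined like $\DelP$, with polynomial-size queries to an $\NP$ oracle.
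Hardness refers to D-reductions~\cite{CKPSV}.
These are polynomial-delay algorithms that may request the next solution of polynomial-size instances of the target problem, and that work for every order of the answers.

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item Every fragment of $\Enum$ is in $\DelNP$, and it is $\DelNP$-hard if the same fragment of $\Exist$ is $\NP$-hard~\textup{\cite[Proposition~6, Theorem~13]{CKPSV}, \cite{FM24}}.
\item $\Exist$ is $\NP$-hard for $\{\AX\}$, $\{\AU\}$, $\{\AF,\land\}$ and $\{\AG,\land,\lor\}$~\textup{\cite{FM24}}.
\end{enumerate}
\end{proposition}

\section{Hardness of Submodel Enumeration}\label{sec:hard}
Most reductions start from clauses $C_1,\dots,C_m$ over variables $x_1,\dots,x_\nu$.
We assume that each clause has at most three literals, on distinct variables, and that each variable occurs between one and three times, at most once negatively.
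Satisfiability remains $\NP$-hard by~\cite{Tovey}, after flipping signs.

The \emph{variable gadget} has states $y_i$ with edges to two sinks, the literals $x_i$ and $\bar x_i$.
The atom $c_j$ consists of the literals of $C_j$.
The atom $a_j$ consists of these literals and their predecessors $y_i$.
Let $\theta_j$ be $\AF c_j$ or $\AG a_j$, depending on the available operator.
In a submodel, $\theta_j$ holds at $y_i$ if and only if $y_i$ has a single successor and that successor is a literal of $C_j$.
The states $y_i$ with a single successor define a partial assignment.

\paragraph*{Fragment AR.}
Release operators simulate conjunction at the root.
If $r$ has no loop, then
\begin{equation}\label{eq:conj}
\alpha\AR(\beta\AR r)\quad\text{and}\quad\alpha\ER(\beta\ER r)\quad\text{hold at $r$ if and only if $\alpha\land\beta$ does.}
\end{equation}
Indeed, the right argument of each release operator fails at every successor of $r$.

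The next result is stated in~\cite{FM24}.
We give another proof, because in the construction there the loop at the target satisfies the release formulas even when it is reached early.

\begin{theorem}\label{thm:AR}
$\Exist(\AR)$ is $\NP$-hard.
\end{theorem}
\begin{proof}
Take the layers $\{r\},\{x_1,\bar x_1\},\dots,\{x_\nu,\bar x_\nu\},\{d\}$, with all edges from each layer to the next, and let $d$ be a sink.
The formula $c_j\AR(W\setminus\{d\})$ says that every path visits a literal of $C_j$.
The conjunction of these formulas, expressed by~\eqref{eq:conj}, has a solution exactly if the clauses are satisfiable.
\end{proof}

\paragraph*{Fragments mixing AF or AG with existential operators.}

\begin{theorem}\label{thm:mixed}
$\Exist$ is $\NP$-hard for each of
\begin{gather*}
\{\AG,\EX,\land\},\ \{\AG,\EF,\land\},\ \{\AF,\ER\},\ \{\AG,\ER\},\ \{\AF,\EU\},\ \{\AG,\EU\},\\
\{\AG,\EX,\lor\},\ \{\AG,\EF,\EG,\lor\}.
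\end{gather*}
\end{theorem}
\begin{proof}
For the first six fragments, add to the variable gadget a sink $d$ and a root with edges to $d$ and to all $y_i$.
Put $y=\{y_1,\dots,y_\nu\}$.
Given a satisfying assignment, deleting the false literals yields a solution for each formula below.
We check the converse.

The formulas $\bigwedge_j\EX\theta_j$ and $\bigwedge_j\EF(y\land\theta_j)$ force each $\theta_j$ to hold at some $y_i$.
So does the conjunction, expressed by~\eqref{eq:conj}, of the formulas $\theta_j\ER(y\cup\{r\})$.
Here we use that $\theta_j$ can hold at $r$ only if it holds at the successors of $r$.

For $\EU$ take $\varphi_m\EU d$, where $\varphi_0=r$ and $\varphi_j=(\varphi_{j-1}\EU\theta_j)\EU c_j$.
A solution contains $d$, so no $\theta_j$ holds at $r$.
Hence $\varphi_j$ implies $\varphi_{j-1}$ at $r$, and all $\varphi_j$ hold there.
For each $j$ we get a state $y_i$ that satisfies $\varphi_{j-1}\EU\theta_j$ and has an edge to a literal of $C_j$.
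This state satisfies $\theta_j$ or $\varphi_{j-1}$.
Since $\varphi_0$ fails at $y_i$, unfolding further shows that some $\theta_l$ holds at $y_i$.
So the literal is its only successor.

For the last two fragments, add to the variable gadget a path $r,s_1,\dots,s_m,q,q'$ and an edge $(r,d)$, with sinks $q'$ and $d$.
Give $s_j$ an edge to a new state $s_j'$, which has edges to the states $y_i$ of the variables of $C_j$.
Add $s_j'$ to $a_j$, and let $z=W\setminus\{r,s_1,\dots,s_m\}$.
The formulas are
\[
\AG\Bigl(z\lor\EX^{m+1}q\lor\bigvee_j\EX\AG a_j\Bigr),\qquad
\AG\Bigl(z\lor\EG(d\lor\EF q)\lor\bigvee_j\EG(s_j\lor\AG a_j)\Bigr).
\]
In both, the root can only satisfy the second disjunct, so a solution contains $q$ and hence every $s_j$.
The state $s_j$ can only satisfy the $j$th member of the large disjunction.
This forces $\AG a_j$ at $s_j'$, and thus at some $y_i$.
Conversely, given a satisfying assignment, delete the false literals and let each $s_j'$ keep one edge, to a variable that satisfies $C_j$.
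\end{proof}

\paragraph*{Fragment AF \& EX.}
Here the formula cannot list the clauses.
We encode them by path lengths instead, in such a way that a path for one clause can only be kept together with a path for the next.

\begin{theorem}\label{thm:AFEX}
$\Exist(\AF,\EX)$ is $\NP$-hard, even for formulas $\AF\EX^kp$.
\end{theorem}
\begin{proof}
Let $L_j=10j$ for $j\le m$, $L_{m+1}=L_1$ and $k=30m$.
A \emph{wire} is a path with fresh inner states.
The model has a root $r$ with edges to states $y_1,\dots,y_\nu$, and a state $p$ followed by a sink.
Each occurrence of a variable $x_i$ in a clause $C_j$ gets a state $t$, called a \emph{tap} of $C_j$.
\begin{itemize}
\item For a positive occurrence, add the edge $(y_i,t)$ and a wire of length $L_j-2$ from $t$ to $p$.
\item For a negative occurrence, add the edge $(r,t)$, a wire of length $3$ from $t$ to $y_i$, and a wire of length $L_j-4$ from $y_i$ to $p$.
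\item In both cases add a \emph{return wire} of length $k-L_{j+1}$ from $t$ to $r$.
\end{itemize}
A \emph{forward path} is a path from $r$ to $p$ without return wires.
There are four kinds, where $C_j$ is the clause to which the final wire belongs:
\begin{center}
\begin{tabular}{lll}
(a) & $r$, $y_i$, positive tap, $p$ & length $L_j$,\\
(b) & $r$, negative tap, $y_i$, $p$ & length $L_j$,\\
(c) & $r$, $y_i$, $p$ & length $L_j-3$,\\
(d) & $r$, negative tap, $y_i$, positive tap, $p$ & length $L_j+3$.
\end{tabular}
\end{center}
In (a) and (b) the only tap on the path is a tap of $C_j$.
For (b) this uses that $x_i$ has at most one negative occurrence.

Given a satisfying assignment, choose a true literal in each clause.
Keep its path of kind (a) or (b), the return wire of its tap, and the sink.
Every path from $r$ reaches a tap within two steps, and every tap satisfies $\EX^kp$.

Conversely, consider a solution, and call a state \emph{marked} if it satisfies $\EX^kp$.
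The solution contains a forward path, and each of its forward paths contains a marked state $v$.
A walk of length $k$ from $v$ to $p$ uses exactly one return wire, since it would be too short with none and too long with two.
So it takes $a\le5$ steps to a tap of some $C_j$, returns, and follows a forward path of length $L_{j+1}-a$.
Modulo $10$ there are two possibilities: $a=0$ and this path has kind (a) or (b), or $a=3$ and it has kind (c).
Without return wires, taps are $1$, $2$ or $5$ steps from $r$, and one step from $y_i$.
Hence no state on a path of kind (c) is marked, and the solution has no such path.

It follows that the marked states on forward paths are taps, and that a marked tap of $C_j$ yields a path of kind (a) or (b) for the next clause in cyclic order.
The tap of that path must be marked in turn.
So the solution has such a path for every clause.
Let $x_i$ be true if and only if the edge $(r,y_i)$ is present.
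A path of kind (a) clearly exhibits a true literal.
A path of kind (b) does too, because together with $(r,y_i)$ it would give a path of kind (c).
\end{proof}

\paragraph*{Fragments with exclusive or.}

\begin{theorem}\label{thm:xor}
$\Exist(O,\oplus)$ is $\NP$-hard for each $O\in\{\AF,\AG,\EF,\EG\}$.
\end{theorem}
\begin{proof}
Negation is available, so it suffices to treat $\{\AG,\EF\}$ and $\{\EG\}$.

For $\{\AG,\EF\}$ we reduce from \textsc{Set Splitting}~\cite{GJ}, which asks for a two-colouring under which none of the given sets $S_1,\dots,S_m$ is monochromatic.
Take a path $r=u_1,\dots,u_{m+1}$ ending in a sink, edges $(u_j,s_j)$ for $j\le m$, edges $(s_j,y_i)$ for $i\in S_j$, and edges from every $y_i$ to two common sinks $t$ and $f$.
Let $U$ be the set of all states other than the $y_i$.
The formula $\AG\bigoplus_{v\in U}\EF v$ says that every state reaches an odd number of states of $U$.
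For $y_i$ this means that it picks exactly one of $t,f$.
For $s_j$ it means that it reaches both.
A state $u_j$ with $j\le m$ that keeps only one edge reaches one more state of $U$ than its successor, so it must keep both edges.
Thus a solution gives a proper colouring.
Conversely, a proper colouring gives a submodel in which $u_j$ reaches $2(m-j)+5$ states of $U$, and this is a solution.

For $\{\EG\}$ add to the variable gadget a path $r=u_1,\dots,u_{\nu+m},q$ ending in a sink.
Add edges $(u_i,y_i)$ for $i\le\nu$, and edges from $u_{\nu+j}$ to the states $y_i$ of the variables of $C_j$.
Let
\[
\beta=z\oplus\bigoplus_{i}\bigl(\EG\{u_i,y_i,x_i\}\oplus\EG\{u_i,y_i,\bar x_i\}\bigr)\oplus\bigoplus_j\EG(a_j\cup\{u_{\nu+j}\}).
\]
Truth values at sinks do not depend on the submodel.
So we can choose a set $z$ of sinks such that $\beta$ is true at $q$ and false at all literals.
Then $\EG\beta$ holds if and only if the path to $q$ is present and $\beta$ holds along it.
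At $u_i$ this says that $(u_i,y_i)$ is present and $y_i$ has exactly one successor.
At $u_{\nu+j}$ it says that there is a path of length two to a literal of $C_j$.
These conditions can be met exactly if the clauses are satisfiable.
\end{proof}

\paragraph*{Fragments with AG, EG \& disjunction.}
The next two reductions produce instances that always have solutions, and it is hard to find further ones.
They share a skeleton, consisting of an edge $(r,h)$ and the \emph{main cycle} $h,v_0,v_1,\dots,v_{m+1},h$.
Let $b$ be the set of skeleton states and $z=W\setminus\{r,v_1,\dots,v_m\}$.
The formula has the form
\[
\AG\bigl(\EG b\lor\AG(z\lor\tau_1\lor\dots\lor\tau_m)\bigr).
\]
If a solution contains the main cycle and a state outside $b$ that reaches $h$, then each of $v_1,\dots,v_m$ satisfies some $\tau_l$.

\begin{theorem}\label{thm:switch}
$\Enum(\AF,\AG,\EG,\lor)$ is $\DelNP$-hard.
It is not output-polynomial unless $\Ptime=\NP$.
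\end{theorem}
\begin{proof}
Add the variable gadget, replacing the loop at each literal by an edge to $h$.
Give $v_j$ edges to the states $y_i$ of the variables of $C_j$, and add a cycle $h,h',h$.
Let $\tau_j=\EG(\{v_j,h,h'\}\lor\AF c_j)$.
Call a solution \emph{large} if it contains the main cycle and a state outside $b$.

In a large solution every state reaches $h$, and no $\AF c_l$ holds on the main cycle.
So $v_j$ satisfies $\tau_j$ and has a successor $y_i$ satisfying $\AF c_j$.
The only successor of this $y_i$ is a literal of $C_j$, so the clauses are satisfiable.
Conversely, a satisfying assignment gives a large solution: keep the skeleton, the state $h'$, and for each $j$ a path from $v_j$ through a true literal of $C_j$ to $h$.

In a solution without the main cycle, the root satisfies some $\tau_j$ and hence $\AF c_j$.
Then no path returns from $h$ to $h$ without visiting $c_j$.
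Such a solution is determined by $j$ and by which of the at most nine edges into the states $y_i$ of $C_j$ it contains.
So at most $2^9m+1$ solutions are not large, and requesting $2^9m+2$ solutions in any order decides satisfiability.

A D-reduction can answer all oracle queries of a $\DelNP$ algorithm in this way, storing the answers so that no instance is asked twice.
An output-polynomial algorithm, stopped after its time bound for $2^9m+1$ solutions, would decide satisfiability in polynomial time.
\end{proof}

\begin{theorem}\label{thm:W1}
$\Enum(\AG,\EG,\lor)$ is not output-polynomial unless $\FPT=\Wone$.
\end{theorem}
\begin{proof}
We reduce from the $\Wone$-hard problem of finding a $k$-clique~\cite{DF}, where $k\ge2$ and the vertices are $1,\dots,\nu$.
A clique is a tuple $(X_1,\dots,X_k)$ satisfying the constraint
\[
X_i\le s-1\ \lor\ X_i>s\ \lor\ X_{i'}\le s'-1\ \lor\ X_{i'}>s'
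\]
whenever $i<i'$ and the vertices $s,s'$ are equal or non-adjacent.
Omit inequalities $X_i\le0$, and number the constraints $1,\dots,m$.

Add to the skeleton, for each $i\le k$, a path $h,y_{i,1},\dots,y_{i,\nu}$ ending in a sink.
Add paths $y_{i,t},o_{i,t},h$ for $t<\nu$, and paths $v_j,v_j',h$ for $1\le j\le m$.
Obtain $\tau_j$ from the $j$th constraint by replacing
\begin{align*}
X_i\le t\quad&\text{by}\quad\EG\bigl(\{v_j,v_j',h,y_{i,1},\dots,y_{i,t-1}\}\lor\AG\{y_{i,t},\dots,y_{i,\nu}\}\bigr),\\
X_i>t\quad&\text{by}\quad\EG\{v_j,v_j',h,y_{i,1},\dots,y_{i,\nu-1},o_{i,t},\dots,o_{i,\nu-1}\}.
\end{align*}
For a submodel, let $X_i$ be the least $t\ge1$ such that no $o_{i,t'}$ with $t'\ge t$ is present.
If one of the two formulas holds at $v_j$, then so does the inequality it replaces.
For the first, the initial atom contains no cycle, so the $\AG$-formula holds at $y_{i,t}$.
For the second, every cycle inside the atom passes through some $o_{i,t'}$ with $t'\ge t$.
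Moreover, $\tau_j$ fails at $r$ and at every $v_l$ with $l\ne j$.

Hence the root of a solution satisfies $\EG b$, and the main cycle is present.
Exactly $2^k$ solutions contain no state $v_j'$ or $o_{i,t}$: they consist of the skeleton and a subset of the $k$ paths.
In any other solution each $v_j$ satisfies $\tau_j$, which yields a clique.
Conversely, a clique yields a further solution, obtained from $\M$ by deleting all states $o_{i,t}$ with $t\ne X_i-1$.
So there is a $k$-clique if and only if there are more than $2^k$ solutions.
An output-polynomial algorithm would decide this in time $(2^kn)^{O(1)}$.
\end{proof}

\section{Polynomial delay}\label{sec:delay}
To avoid duplicates, a backtracking search has to record the edges it keeps as well as those it deletes.
A \emph{frame} consists of a set $U$ of states and edge sets $F\subseteq A$ on $U$, the \emph{forced} and the \emph{allowed} edges, where $A$ is total.
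A \emph{completion} is a total relation on $U$ between $F$ and $A$.
An arbitrary pair $F\subseteq A$ is \emph{pruned} to a frame by repeatedly discarding states that have no allowed edge to a remaining state, or that have a forced edge to a discarded state.

\begin{definition}
A completion is \emph{optimal} for $\psi$ if it satisfies $\psi$ at every state at which some completion does.
A class of formulas is \emph{optimisable} if optimal completions always exist and can be computed in polynomial time from the formula and the frame.
\end{definition}

\begin{lemma}\label{lem:flash}
Let $\psi$ be a disjunction of formulas from an optimisable class.
Let $F\subseteq A\subseteq R$, where all edges of $F$ and the state $s$ are reachable from $r$ within $F$.
The submodels between $F$ and $A$ in which $s$ satisfies $\psi$ can be listed with polynomial delay.
\end{lemma}
\begin{proof}
Such a submodel exists if and only if $r$ survives pruning and some disjunct holds at $s$ in its optimal completion.
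Indeed, submodels extend to completions, and the cone of $r$ in a completion is a submodel containing $F$.
Now pick an edge of $A\setminus F$ that leaves a state reachable within $F$, and branch on forcing or forbidding it.
Enter only those branches that pass the test.
When no such edge is left, $F$ is the only candidate and is printed.
The search has depth at most $|R|$ and no dead ends.
\end{proof}

A \emph{word} is a string of unary operators applied to an atom.
Its \emph{blocks} are the maximal substrings without $\AG$.
A formula is \emph{existential} if it uses only monotone connectives and operators from $\Ex$.

\begin{lemma}\label{lem:opt}
The following classes are optimisable:
\begin{enumerate}
\item existential formulas, and the formulas $\AF p$ and $\AF\EG p$;
\item the formulas $\AG\psi$ with $\psi$ as in 1;
\item words each of whose blocks is existential, $\AF$ or $\AF\EG$.
\end{enumerate}
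\end{lemma}
\begin{proof}
(1) For existential formulas, $A$ is optimal.
For $\AF\psi$ with $\psi\in\{p,\EG p\}$, let $T$ be the set of states satisfying $\psi$ in $A$.
These states keep all allowed edges, and then satisfy $\psi$ whatever the other states do.
Now enlarge $T$ as long as possible by two rules.
A state with forced edges joins $T$ if they all lead into $T$, and it keeps just these edges.
A state without forced edges joins $T$ if some allowed edge leads into $T$, and it keeps just that edge.
All other states keep all allowed edges.
The states of the final set satisfy $\AF\psi$.
A state satisfying $\AF\psi$ in any completion belongs to this set, by induction on the maximal number of steps needed to reach $\psi$.

(2) Compute an optimal completion for $\psi$, discard the states that fail $\psi$, prune, and repeat until nothing changes.
For any completion of the original frame, the states satisfying $\AG\psi$ are closed under successors.
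By induction, the completion restricted to them extends to a completion of each later frame, so they are never discarded.
The last completion computed, extended by the allowed edges of the discarded states, is therefore optimal.

(3) Write the word as $u\gamma$, where $\gamma$ is its innermost $\AG$-subformula.
Compute an optimal completion for $\gamma$, and let $K$ be the set of states satisfying $\gamma$ in it.
Form a new frame in which the states of $K$ must have exactly their edges from this completion.
In completions of the new frame, $K$ is closed under successors and the word $uK$ implies $u\gamma$.

Conversely, let $H$ be a completion of the old frame, and obtain $H'$ by giving the states of $K$ their prescribed edges.
We claim that $uK$ holds in $H'$ throughout $K$, and wherever $u\gamma$ holds in $H$.
This follows by induction on $u$: the paths of $H$ and $H'$ coincide until they enter $K$, and in $H'$ they then stay in $K$.
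So an optimal completion for $uK$ in the new frame is optimal for $u\gamma$.
Repeat with the shorter word $uK$.
\end{proof}

\paragraph*{Lassos and ears.}
A formula is \emph{disjunctive} if it uses only $\lor,\AF,\AG,\EF,\EG$.
We call $\AF$ and $\EF$ the $\mathsf F$-operators, and $\AG$ and $\EG$ the $\mathsf G$-operators.
The equivalences
\begin{gather*}
\AF(\alpha\lor\AF\beta)\equiv\AF(\alpha\lor\beta),\qquad\AF(\alpha\lor\EF\beta)\equiv\AF\alpha\lor\EF\beta,\\
\EF(\alpha\lor\AF\beta)\equiv\EF(\alpha\lor\EF\beta)\equiv\EF(\alpha\lor\beta)
\end{gather*}
give the following normal form, which we always assume.
The argument of each temporal subformula is a disjunction of one possibly empty atom, \emph{its atom}, and of temporal formulas, \emph{its children}.
The children of $\mathsf F$-formulas are $\mathsf G$-formulas.
Subformulas are understood as occurrences, and a formula counts as a subformula of itself.
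We often use that if a subformula holds throughout a cone, then so does every formula containing it.

An infinite path \emph{satisfies} a disjunctive formula if it satisfies the LTL formula obtained by dropping the path quantifiers.
Whether some path from a given state does so is decidable in $\mathsf{NL}$, by Bauland et al.~\cite[Theorem~4.4]{BMS}.

\begin{lemma}\label{lem:lasso}
If a path from $r$ satisfies a disjunctive formula $\varphi$, then so does some lasso.
The lassos satisfying $\varphi$ can be listed with polynomial delay.
\end{lemma}
\begin{proof}
Suppose first that a reachable cycle contains a state from the atom of an $\mathsf F$-subformula.
On a lasso whose cycle contains that state, the subformula holds everywhere, and hence so does $\varphi$.

Otherwise, shorten the given path $\pi$ as follows.
While the current state occurs only finitely often, continue after its last occurrence.
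On reaching a state that occurs infinitely often, repeat a simple cycle through it whose edges occur infinitely often.
The result is a lasso whose path is a subsequence of $\pi$, and every omitted position carries a state that lies on a cycle.
By induction, each subformula true at a retained position remains true there.
This is clear for atoms, $\lor$ and $\mathsf G$.
An $\mathsf F$-formula is witnessed either by its atom, at a position that is retained, or by a $\mathsf G$-formula, which holds at all later positions.

The lassos beginning with a given simple path are the lassos of the model in which all other edges leaving its non-final states are deleted.
So we can test in polynomial time whether one of them satisfies $\varphi$, and backtrack along simple paths.
\end{proof}

\begin{lemma}\label{lem:ears}
Fix a submodel $H$ and the first edge $(u,w)$ of an ear.
For $Z\subseteq W$ and a state $y$ of $H$, the following families of ears with this first edge can be listed with polynomial delay.
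\begin{enumerate}
\item[\textup{(E1)}] The ears that meet $Z$.
\item[\textup{(E2)}] The ears that end in $y$ and meet $Z$, together with those that end in a new cycle meeting $Z$.
\end{enumerate}
For disjunctive $\gamma$, the following set is a union of polynomially many such efficiently listable families.
\begin{enumerate}
\item[\textup{(E3)}] The ears $P$ such that, in $H+P$, the state $w$ satisfies $\gamma$ and does not reach $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:lasso} to auxiliary models with root $w$, discarding states without an infinite path.
For (E1), turn the states of $H$ into sinks and use $\EF Z$.
For (E2), delete the states of $H$ other than $y$, give $y$ a single edge to $w$, and use $\AG\AF Z$.

For (E3), deleting all states of $H$ gives the ears that end in a new cycle.
Now let $y$ be a state of $H$ that does not reach $u$.
Delete the other states of $H$ and turn $y$ into a sink.
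Replace by $\bot$ each $\mathsf G$-subformula that is false at $y$ in $H$; it is false along every ear ending in $y$.
Let $y$ belong to the atom of a remaining temporal subformula exactly if that subformula holds at $y$ in $H$.
These subformulas then have their original values at $y$, and hence along every ear ending in $y$.
On the other lassos the modified formula implies $\gamma$.
\end{proof}

For an atom $a$, let $Z_a$ consist of the $a$-states outside $H$ and the states of $H$ from which every path of $H$ reaches $a$ without visiting $u$ before.

\begin{observation}\label{obs:guard}
Let $H^*$ be a submodel containing $H+P$, and let $P'$ be an ear of $H$ with the same first edge $(u,w)$ as $P$.
\begin{enumerate}
\item If $u\notin a$ and $w$ satisfies $\AF a$ in $H^*$, then $P$ meets $Z_a$.
\item If $P'$ meets $Z_a$, then $w$ satisfies $\AF a$ in $H+P'$.
\item Suppose that $P'$ meets $Z_a$, or $u\in a$, or $u$ fails $\AF a$ in $H^*$.
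Then every state of $H$ that satisfies $\AF a$ in $H^*$ also does so in $H+P'$.
\end{enumerate}
\end{observation}
\begin{proof}
If (1) failed, there would be an $a$-free infinite path from $w$ in $H+P$.
Item (2) is immediate.
For (3), an $a$-free infinite path from such a state cannot stay in $H$, so it reaches $u$ within $H$ and continues to $w$.
Each of the three hypotheses excludes this.
\end{proof}

\paragraph*{Words ending in EG AF.}
Lemma~\ref{lem:opt} will leave four words uncovered.
We build their solutions ear by ear.

\begin{lemma}\label{lem:four}
Let $\beta=\EG\AF p$.
The solutions for each of $\beta$, $\EF\beta$, $\AG\EF\beta$ and $\EF\AG\EF\beta$ can be listed with polynomial delay.
\end{lemma}
\begin{proof}
Let $H^*$ be a solution.
Call a cycle of $H^*$ \emph{good} if all its states satisfy $\AF p$ in $H^*$; such a cycle meets $p$.
We construct $H^*$ from a lasso solution by steps $H\mapsto H+P$, such that each $P$ lies in a family (E1) or (E2) all of whose members give solutions.
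A step starting at $u$ is \emph{guarded} if $u\notin p$ and $u$ satisfies $\AF p$ in $H^*$.
In guarded steps we use $Z=Z_p$.
In other steps we use $Z=W$ for (E1) and $Z=p\cup\{y\}$ for (E2).
By Observation~\ref{obs:guard}, all these ears preserve $\AF p$ at the states of $H$ that satisfy it in $H^*$.

For $\beta$, start with a lasso all of whose states satisfy $\AF p$ in $H^*$.
For $\EF\beta$, start with a lasso ending in a good cycle.
In both cases, add the rest of $H^*$ by arbitrary ears and use (E1).

For $\AG\EF\beta$, start with a lasso ending in a good cycle.
After its first edge, let each ear follow a shortest path to a good cycle and then that cycle, until it stops.
At every stage each state reaches a good cycle.
Use (E2), where $y$ is the end of the ear if this lies in $H$.
For every ear in the family, the new states reach $y$ or a new cycle that meets $p$ and has no exit.
So the result is a solution.

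For $\EF\AG\EF\beta$, some strongly connected component $S$ of $H^*$ has no exit and contains a good cycle.
Start with a lasso ending in that cycle, and complete $S$ as in the previous case, with $y\in S$.
All later ears start outside $S$, so (E1) can be used for them.

The algorithm lists the lasso solutions.
For every solution found, it runs through the polynomially many families above, and abandons a family at its first non-solution.
A dictionary removes duplicates.
Each solution $H'$ is produced only polynomially often, since $H=H'-e$ for the first edge $e$ of the ear.
So there is a polynomial $q$ such that, while at most $j$ distinct solutions have been found, at most $(j+1)q(n)$ steps have passed.
Buffering the solutions and releasing one every $q(n)$ steps gives polynomial delay, as in~\cite{CS}.
\end{proof}

\begin{theorem}\label{thm:delp}
All fragments in the middle column of Table~\ref{tab} are in $\DelP$.
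\end{theorem}
\begin{proof}
A formula without temporal operators is an atom.
Existential formulas and words over $\{\AG,\EX,\EF,\EG\}$ are covered by Lemmas~\ref{lem:flash} and~\ref{lem:opt}.
So is $\{\AF,\EF,\lor\}$, whose normal forms are disjunctions of formulas $p$, $\AF p$ and $\EF p$.

For $\{\AG,\EG,\land\}$, use that $\AG$ distributes over $\land$, that $\AG\EG\psi\equiv\AG\psi$, and that $\EG(\psi\land\AG p)\equiv\EG\psi\land\AG p$.
This rewrites the formula to $\psi\land\AG p$ with $\psi$ existential.
Delete the states outside $p$ and enumerate the solutions for $\psi$.

Negations over $\{\AF,\AG,\EF,\EG\}$ can be pushed into the atom, so only words over these operators remain.
A nonempty string over $\{\AF,\EF\}$ collapses to $\EF$ if it contains $\EF$, and to $\AF$ otherwise.
If $\psi$ implies $\EX\psi$, then $\EG\psi\equiv\psi$.
This property holds for $\mathsf G$-formulas and is preserved by $\mathsf F$-operators.
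Hence every $\EG$ that has another $\mathsf G$-operator in its scope can be dropped.
Each block other than the innermost one then collapses to at most one $\mathsf F$-operator.

Next, $\AF\EG\AF p\equiv\EG\AF p$, because $\AF p$ holds along any path from a state satisfying the left side up to its first state satisfying the right side.
Likewise $\AF\EG\EF p\equiv\EG\EF p$.
So the innermost block is existential, $\AF$, $\AF\EG$, $\EG\AF$ or $\EF\EG\AF$.
As $\AG\EG\AF p\equiv\AG\AF p$, Lemma~\ref{lem:opt} applies unless the word is $\beta=\EG\AF p$ or ends in $\EF\beta$.
Finally, a state that fails $\EF\beta$ fails it throughout its cone, which gives
\[
\AF\AG\EF\beta\equiv\AG\EF\AG\EF\beta\equiv\AG\EF\beta.
\]
This leaves the four words of Lemma~\ref{lem:four}.
\end{proof}

\section{The remaining fragments with disjunction}\label{sec:disj}
Throughout this section we are given $N$ solutions and look for another.
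Let $H$ be an unknown solution with the fewest edges, so that all solutions properly contained in $H$ are known.

We call $H$ \emph{reducible} if it is the union of two smaller solutions.
In that case, testing all unions of two known solutions finds $H$.
If $e_1\ne e_2$ leave the same state and both $H-e_1$ and $H-e_2$ are solutions, then $H$ is reducible.
Indeed, a shortest path to any edge, followed by that edge, uses at most one of $e_1,e_2$.

From now on let $H$ be irreducible.
It suffices to show that $H$ lies in a family that consists of solutions and can be listed with polynomial delay, given at most one known solution and a few parameters.
We then say that $H$ is \emph{covered}.
The algorithm tries all choices, and checks the first $N+1$ members of each family.
For the right choice, one of them is a new solution.

\paragraph*{Fragment AF, EF, EG \& disjunction.}
Without $\AG$, if a subformula holds along an infinite path, then so does every formula containing it.
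We use this to show that an irreducible solution is either covered by Lemma~\ref{lem:flash} or is a lasso with at most two ears.

\begin{theorem}\label{thm:inc1}
$\Enum(\AF,\EF,\EG,\lor)\in\IncP$.
\end{theorem}
\begin{proof}
An $\EG$-formula is \emph{live} at a state of $H$ if it is true there.
An $\EF$-formula is live if one of its children holds at a reachable state.
An $\AF$-formula with atom $a$ is live if it is true while $\AF a$ is false.
A live formula holds along an infinite path from the state.
For $\AF$, follow an $a$-free path until a child holds, and then the path witnessing that child.

If no subformula is live at $r$, then $H$ satisfies a formula $a$, $\AF a$ or $\EF a$ that implies $\varphi$, and Lemma~\ref{lem:flash} covers $H$.
Otherwise let $\chi$ be an innermost subformula live at $r$.
Let $a_0$ be the union of the atoms of the $\EF$-children of $\chi$, and let $Y$ be the set of states satisfying $\EF a_0$ in $H$.
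If $a_0$ is nonempty, then $\chi$ is an $\EG$-formula and the existential formula $\EG\EF a_0$ implies $\varphi$.
So $H$ is covered if $Y$ contains a cycle, and we assume that it does not.
We note:
\begin{quote}
$(*)$ If an $\EG$-subformula $\delta$ of $\chi$ and an $\EF$-child of $\delta$ both hold at $v$, then $\delta=\chi$ and $v\in Y$.
\end{quote}
Indeed, $\delta$ then holds at $r$, so $\delta=\chi$.
The child is not live at $r$, so it holds through its atom.

\emph{Step 1: a guiding lasso.}
While in $Y$, follow a path that witnesses $\chi$ at $r$.
Outside $Y$, maintain a live formula, initially $\chi$.
At each state $v$, replace it by an innermost subformula $\chi_v$ that is live at $v$, and move to a successor at which $\chi_v$ is live.
For an $\EF$-formula, choose a successor closer to a state satisfying a child.
When a state recurs, its formula is the same as before, by minimality.
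We obtain a lasso $\Lambda$.
The formula on its cycle is constant, and it is an $\EG$-formula, since an $\mathsf F$-formula would eventually reach a child.

If $\chi_v$ is an $\EG$-formula, then by minimality and $(*)$ either its atom holds at $v$, or $\AF a$ holds at $v$ for the atom $a$ of an $\AF$-child.
In the second case we say that $v$ is \emph{guarded by $a$}.
A submodel containing $\Lambda$ is a solution provided that, in this submodel,
\begin{enumerate}
\item[(i)] the states of $\Lambda$ in $Y$ satisfy $\EF a_0$;
\item[(ii)] each state guarded by $a$ satisfies $\AF a$;
\item[(iii)] if $\chi_v$ is an $\AF$-formula with atom $a$, then all successors of $v$ other than its successor in $\Lambda$ satisfy $\AF a$.
\end{enumerate}
To see this, go backwards from the cycle: $\chi_v$ holds along $\Lambda$ from $v$ onwards, and finally $\chi$ holds along all of $\Lambda$.

\emph{Step 2: $H$ satisfies \textup{(iii)}.}
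Otherwise let $v$ be the first state of $\Lambda$ that violates (iii).
Then $\chi_v$ is live at two successors of $v$.
Delete the edge to either of them.
No $\EG$-subformula of $\chi_v$ holds at $v$, so the paths witnessing these formulas avoid $v$.
By $(*)$ they do not rely on $\EF$-children.
Hence, by induction, all $\EG$- and $\AF$-subformulas of $\chi_v$ remain true wherever they were true.
From the other successor, follow a path that avoids the atom of $\chi_v$ until a child holds.
This segment avoids $v$, since otherwise it would close a cycle refuting $\chi_v$.
So $\chi_v$ still holds along an infinite path from $v$, and the backward argument applies from $v$.
Both deletions give solutions, which contradicts irreducibility.

\emph{Step 3: at most two ears.}
If $\Lambda$ satisfies (i), put $\Lambda^+=\Lambda$.
Otherwise take a path in $H$ from the last $Y$-state of $\Lambda$ to $a_0$.
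It avoids the rest of $\Lambda$, since $Y$ is acyclic.
Extend it within $H$ to an ear $P_0$, and put $\Lambda^+=\Lambda+P_0$.
Every submodel between $\Lambda^+$ and $H$ satisfies (i)--(iii), and every further edge of $H$ lies on an ear of $\Lambda^+$ within $H$.
By irreducibility, $H=\Lambda^+$ or $H=\Lambda^++P$ for a single ear $P$.

\emph{Step 4: the case $H=\Lambda^++P$.}
Let $P$ start at $u$, and consider the ears $P'$ of $\Lambda^+$ with the same first edge.
Suppose that some state $v$ guarded by $a$ reaches $u$ on an $a$-free segment of $\Lambda$.
By Observation~\ref{obs:guard}, $P$ meets $Z_a$, and $u$ satisfies $\AF a$ in $\Lambda^++P'$ whenever $P'$ meets $Z_a$.
In that graph, a state of $\Lambda$ outside $Y$ that reaches $u$ satisfies $\AF a$.
The other states of $\Lambda$ outside $Y$ come after $v$ and have the same cone as in $H$, so they satisfy $\chi_v$.
Thus $\chi_v$ holds along $\Lambda$ outside $Y$, and $\chi$ holds along $\Lambda$.
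So (E1) covers $H$.

If there is no such $v$, then every $P'$ preserves (i) and (ii).
It also preserves (iii), unless $\chi_u$ is defined and is an $\AF$-formula with some atom $a$.
In that case restrict to the ears meeting $Z_a$, which include $P$.
Again (E1) covers $H$.

\emph{Step 5: the case $H=\Lambda^+$.}
Lassos are covered by Lemma~\ref{lem:lasso}, so let $H=\Lambda+P_0$.
Every ear of $\Lambda$ that starts like $P_0$ and contains a new $a_0$-state gives a solution.
So (E1) covers $H$ once we have $\Lambda$, which need not be a solution.
Let $y$ be the set of states satisfying $\EF a_0$ in $\M$, and obtain $\chi'$ from $\chi$ by replacing its $\EF$-children by $y$.
Then $\Lambda$ satisfies $\chi'$.
We show that, in time polynomial in $n+N$, we either find a new solution or list all lassos satisfying $\chi'$.

Suppose that $y$ contains no cycle of $\M$.
Each such lasso is then a solution, or becomes one by adding an ear from its last $y$-state through $a_0$.
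A lasso with one ear contains at most two lassos.
So any $2N+1$ lassos satisfying $\chi'$ yield a new solution.

Suppose that $y$ contains a cycle.
Take a simple path from $r$ to $a_0$ through the strongly connected component of that cycle.
Add a path back to it from its last state in that component, and extend its end if totality requires this.
The result is a submodel $X$ satisfying $\EG\EF a_0$, with at most one more edge than states.
All submodels satisfying $\EG\EF a_0$ are solutions and can be listed by Lemma~\ref{lem:flash}, so we may assume that there are at most $N$ of them.
For any lasso $\Lambda'$, the graph $X\cup\Lambda'$ is one of them, and it arises from $X$ by adding some number $t$ of ears with disjoint interiors.
Each subset of these ears can be added to $X$, so $2^t\le N$.
The number of lassos in $X\cup\Lambda'$ is at most the product of its out-degrees, which is at most $2^{t+1}$.
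Hence $\M$ has at most $2N^2$ lassos altogether.
\end{proof}

\paragraph*{Slots.}
For the two fragments with $\AG$ we may assume that $\varphi$ is an $\AG$-formula, by passing to $\AG((W\setminus\{r\})\lor\varphi)$.
We isolate a smallest portion of $H$ on which the rest imposes only one requirement.

\begin{definition}
Let $e=(u,w)$ leave a branching state of $H$, let $C=H-e$, and let $\gamma$ be an $\AG$-subformula.
A \emph{filling} is a submodel obtained from $C$ by adding $e$ and edges that leave states outside $C$, in which $w$ satisfies $\gamma$ and does not reach $u$.
The pair $(e,\gamma)$ is a \emph{slot} if $H$ is a filling, and $C$ and all fillings are solutions.
There is also the trivial slot, with $C=\emptyset$, $w=r$ and $\gamma=\varphi$, whose fillings are all solutions.
\end{definition}

Fix a slot for which $C$ has the most edges.
Then no edge leaving a state outside $C$ belongs to a slot.
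If no state outside $C$ branches, then $H$ is a lasso or arises from $C$ by adding an ear, and it is covered by Lemma~\ref{lem:lasso} or (E3).
So we assume that an unbranched path $Q$ leads from $w$ to a first branching state $s$, and that $Q$ lies outside $C$.
The states of $C$ reachable from $w$ do not reach $u$, so their cones lie in $C$.

\paragraph*{Fragment AF, AG, EF \& disjunction.}

\begin{theorem}\label{thm:inc2}
$\Enum(\AF,\AG,\EF,\lor)\in\IncP$.
\end{theorem}
\begin{proof}
Call an $\AG$-formula \emph{critical} if both it and one of its $\EF$-children hold at $s$.
If an $\AG$-formula $\delta$ has no critical subformula, then deleting an edge at $s$ preserves $\delta$ wherever it holds.
This follows by induction on $\delta$.
Nothing changes at states that do not reach $s$.
If $\delta$ holds at a state that reaches $s$, then it holds at $s$, so the paths witnessing its $\EF$-children avoid $s$.
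Universal operators are not harmed by deletions.

Since $H$ is irreducible, $\gamma$ therefore has a critical subformula.
Let $\gamma'$ be an innermost one, with child $\EF\beta$ true at $s$.
Whenever $\gamma'$ and $\EF\beta$ hold at $s$, the formula $\gamma'$ holds along $Q$, and so $\gamma$ holds at $w$.
No child $\delta$ of $\EF\beta$ holds at $s$.
Otherwise deleting any edge at $s$ would preserve $\delta$, hence also $\gamma'$ and $\EF\beta$, and $H$ would be reducible.

Let $Y$ be the set of states outside $C$ that satisfy $\EF\beta$ but none of its children.
It contains $Q$, and no other state in the cone of $w$ reaches $Y$.
So deleting edges at states of $Y$ gives a filling, as long as the remaining states of $Y$ satisfy $\EF\beta$.
For $v\in Y$ choose a successor $\sigma(v)$, which is closer to a $\beta$-state unless $v$ is one itself.

We rebuild $H$ from $C$ in rounds.
The first round adds $e$ and starts at $w$.
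Each later round adds a missing edge $e'=(x,x')$ at a present state $x\in Y$, and starts at $x'$.
A round follows $\sigma$ until it reaches a present state or leaves $Y$.
If it leaves $Y$, it adds the whole cone of the state reached.
After each round we have a filling.
As $s$ branches, there are at least two rounds.
Let $H'=H-e'$ be the filling before the last one.

If $x'\notin Y$, then $(e',\gamma')$ is a slot.
Indeed, in any of its fillings, the $Y$-states of $H'$ retain $\EF\beta$, the other states of $H'$ below $w$ retain their cones, and the new states satisfy $\gamma'$.
Also $x'$ does not reach $u$, since it does not reach $x$.
This contradicts the choice of the slot.

So $x'\in Y$.
Suppose that the last round does not end in a $Y$-state of $H'$.
Then $C$, the edge $e$, a simple path from $w$ to $x$ in $H'$, and the last round together form a filling.
The state $s$ does not branch in it, and its union with $H'$ is $H$.
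This contradicts irreducibility.

Hence the last round adds an ear of $H'$ that ends in a state $y\in Y$ of $H'$.
Every ear with first edge $e'$ that ends in $y$ gives a filling, because its states satisfy $\EF\beta$.
So (E1) with $Z=\{y\}$ covers $H$.
\end{proof}

\paragraph*{Fragment AG, EG \& disjunction.}
In Theorem~\ref{thm:W1}, finding a new solution amounts to guessing one state on each of $\log_2N$ paths.
We now show that guesses of this size always suffice.

\begin{theorem}\label{thm:quasi}
For $\Enum(\AG,\EG,\lor)$, given $N$ solutions, one can find another or report that there is none in time $n^{O(\log(N+2))}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the requirements at $s$.}
Call a temporal subformula $\chi$ of $\gamma$ \emph{sufficient} if it has two properties.
First, the chain of temporal formulas from $\chi$ up to $\gamma$ holds at $s$ in $H$.
Second, whenever this chain holds at $s$ in a submodel in which $Q$ is unbranched before $s$, the formula $\gamma$ holds at $w$.
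One finds a sufficient formula by walking along $Q$, starting with $\gamma$ and passing to a true child for as long as there is one.
Let $\chi$ be an innermost sufficient formula.
No proper $\AG$-subformula of $\chi$ holds at $s$, since it would be sufficient too.

Let $\gamma_1$ be the innermost $\AG$-formula that contains or equals $\chi$.
The chain holds at $s$ as soon as $\chi$ and $\gamma_1$ do.
Let $\gamma'$ be an innermost $\AG$-subformula of $\gamma_1$ that holds at $s$.
Thus $\gamma'$ implies $\gamma_1$, and $\gamma'=\chi$ if $\chi$ is an $\AG$-formula.

Split the cone of $s$ into two sets.
The set $K$ consists of the states that lie in $C$ or satisfy an $\AG$-subformula that is false at $s$.
The set $Y$ is the rest.
Then $s\in Y$, and $K$ is closed under successors.
For $\xi\in\{\chi,\gamma'\}$, obtain $\xi^\circ$ by replacing each maximal proper $\AG$-subformula by the set of $K$-states that satisfy it in $H$.
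On the cone of $s$, the formulas $\xi$ and $\xi^\circ$ agree, and the argument of $\xi^\circ$ is existential.

\emph{Step 2: witnesses.}
A \emph{$\xi$-witness from $v$} is a subgraph of $H$ of the following shape in which $v$ satisfies $\xi^\circ$.
It is a path from $v$ that stops when it repeats a state or enters $K$, and in the latter case it includes the cone of its last state.
If $v$ satisfies $\xi$, such a witness exists, by the construction in Step~1 of Theorem~\ref{thm:inc1}: keep passing to an innermost true $\EG$-subformula and follow it.
If $\xi$ is an $\AG$-formula, take arbitrary edges until some $\EG$-subformula of $\xi^\circ$ is true.
The $Y$-states of a $\gamma'$-witness satisfy the argument of $\gamma'$ in every submodel that contains the witness and adds no edges at its $K$-states, and likewise for $\chi$.
Final segments of $\gamma'$-witnesses are $\gamma'$-witnesses.

Let $X_0$ be a $\chi$-witness from $s$.
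We regard graphs rooted at $s$ as submodels by adding $C$, $e$ and $Q$.
Step~1 gives the following criterion.
\begin{quote}
$(\dagger)$ Let a submodel contain $X_0$, with no further edges at the states of $C$, at the states of $Q$ before $s$, or at the $K$-states of $X_0$.
Suppose that $w$ does not reach $u$, and that all states in the cone of $s$, except possibly the $Y$-states of $X_0$, satisfy $\gamma'$.
Then it is a filling.
\end{quote}
Indeed, the excepted states satisfy the argument of $\gamma_1$ because of $X_0$, so $\gamma_1$ and $\chi$ hold at $s$.

A submodel $X$ with $X_0\subseteq X\subseteq H$ is \emph{saturated} if it contains the cones of its $K$-states and satisfies $\gamma'^\circ$ at $s$.
Saturated submodels are solutions by $(\dagger)$.
An \emph{extension} of $X$ is an edge $(x,x')$ of $H$ that is missing at a $Y$-state $x$ of $X$, together with a $\gamma'$-witness from $x'$.
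It is a \emph{tail} if this witness avoids the $Y$-states of $X$.
Adding an extension preserves saturation.
Moreover, $H$ is not a saturated submodel plus one tail.
Otherwise, by $(\dagger)$, the first edge of the tail and $\gamma'$ would form a slot.

\emph{Step 3: there are few tails.}
Obtain a saturated $X_1$ from $X_0$ by adding a $\gamma'$-witness from each $Y$-state of $X_0$.
Each of these witnesses either returns to the $Y$-states of $X_0$ forever, or leaves them for the last time by an edge of $X_0$, or ends with a tail of $X_0$.
Let $X'$ be the union of $X_0$ and these tails.
It contains all $K$-states of $X_1$.
In $X'$, no other state below $s$ reaches a $Y$-state of $X_0$.
So $X'\ne H$: otherwise there would be a tail, as $s$ branches, and by $(\dagger)$ its first edge and $\gamma'$ would form a slot.

Choose a minimal subfamily of the tails that gives the same union $X'$, and let $t$ be its size.
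Its $2^t$ subfamilies give distinct solutions by $(\dagger)$, all of them known.
Hence $t\le\log_2N$.
Let $T_0$ consist of the last $Y$-state of $X_0$ and of each of the $t$ tails.
In $X'$, and also in $X_1$, every $Y$-state reaches $T_0$.

\emph{Step 4: a known solution close to $H$.}
We claim that there are a solution $H'$ with $X_0\subseteq H'\subsetneq H$ and a set $T\subseteq Y$ of at most $1+\log_2N$ states with two properties:
$H'$ contains $K$ with all its edges, and every state of $H'$ that has a further edge in $H$ reaches $T$ in $H'$.

If $X_1=H$, take $H'=X'$ and $T=T_0$.
Otherwise form a chain $X_1\subsetneq\dots\subsetneq X_k=H$, each time adding an extension whose set of new edges is inclusion-minimal.
Consider the last extension.

Suppose that it ends in a cycle $\Gamma\subseteq Y$ that touches $X_{k-1}$ and has a new edge.
Then $\Gamma$ alone provides an extension, so $H=X_{k-1}\cup\Gamma$ by minimality.
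Let $i\ge1$ be least such that $X_i$ touches $\Gamma$.
Then $X_i\cup\Gamma$ is saturated, so it equals $H$ by irreducibility.
Take $H'=X_i$.
If $i=1$, take $T=T_0$.
If $i>1$, all states of $X_i$ on $\Gamma$ lie on the extension that produced $X_i$, and we let $T$ consist of the last $Y$-state of that extension.

Otherwise there is a last time at which the extension leaves a state $x$ of $X_{k-1}$ by a new edge.
By minimality, its part from then on contains all new edges.
This part is not a tail, so it runs into a $Y$-state of $X_{k-1}$ and then stays in $X_{k-1}$.
Take $H'=X_{k-1}$ and $T=\{x\}$.

\emph{Step 5: the family.}
Guess $H'$, $e$, $s$, $\gamma'$ and $T$; these determine $C$ and $Q$.
Let $K'\supseteq K$ be the set of states in the cone of $s$ in $H'$ that do not reach $T$ in $H'$.
Force the edges of $H'$.
Forbid further edges that leave $C$, $K'$ or a state of $Q$ before $s$, and further edges that enter a state of $C$ reaching $u$.
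In $\gamma'$, replace each maximal proper $\AG$-subformula by the set of $K'$-states that satisfy it in $H'$.
By Lemmas~\ref{lem:flash} and~\ref{lem:opt}, we can list with polynomial delay the submodels that obey these restrictions and satisfy the resulting formula at $s$.
The cones of the states of $K'$ are fixed, so all these submodels satisfy $\gamma'$ at $s$ and are solutions by $(\dagger)$.
By Step~4, $H$ is among them.
There are $n^{O(\log(N+2))}$ guesses.
\end{proof}

\paragraph*{Fragment AF, AG, EG \& disjunction.}
Enumeration is hard here by Theorem~\ref{thm:switch}, but the existence problem is not.

\begin{theorem}\label{thm:exist}
$\Exist(\AF,\AG,\EG,\lor)\in\Ptime$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lasso}, it suffices to show that if $\chi$ holds at a state $v$ of a submodel, then some path from $v$ in that submodel satisfies $\chi$.
We use induction on $\chi$, and atoms and $\lor$ are trivial.
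For $\AF\beta$, walk to a state satisfying $\beta$ and continue by induction.

Let $\chi$ be a $\mathsf G$-formula.
If a child of one of its $\AF$-children holds at a state reachable from $v$, walk there and continue by induction.
That $\AF$-child then holds at every position of the path.
Otherwise the $\AF$-children hold only through their atoms, and so they hold on every path from a state satisfying them.
Follow a path along which the argument of $\chi$ holds.
If a $\mathsf G$-child becomes true, continue by induction.
\end{proof}

\section{The classification}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Ops$ be a set of CTL operators and $B$ a finite set of Boolean functions, assigned to its row of Table~\ref{tab}.
\begin{enumerate}
\item If $\Ops$ is contained in a set of the middle column, then $\Enum(\Ops,B)\in\DelP$ \textup($166$ fragments\textup).
\item If $\Ops$ is contained in a set of the right column, then $\Enum(\Ops,B)\in\IncP$ \textup(six further fragments\textup).
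\item If $\Ops=\{\AG,\EG\}$ and the row is $\lor$, then the first $N\ge2$ solutions can be listed in time $n^{O(\log N)}$.
The problem is not output-polynomial unless $\FPT=\Wone$, and it is not $\DelNP$-hard unless $\NP\subseteq\mathsf{DTIME}(n^{O(\log n)})$.
\item In the other $6995$ fragments, $\Enum(\Ops,B)$ is $\DelNP$-complete, and it is not output-polynomial unless $\Ptime=\NP$.
\end{enumerate}
Moreover, $\Exist(\Ops,B)$ is in $\Ptime$ in cases 1--3 and for $\Ops=\{\AF,\AG,\EG\}$ in the row $\lor$.
In all other cases it is $\NP$-complete.
\end{theorem}
\begin{proof}
Item~1 is Theorem~\ref{thm:delp}, and item~2 follows from Theorems~\ref{thm:inc1} and~\ref{thm:inc2}.
The first two claims of item~3 follow from Theorems~\ref{thm:quasi} and~\ref{thm:W1}.
For the third, a D-reduction from the enumeration of satisfying assignments makes polynomially many requests before its first output or its termination.
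Theorem~\ref{thm:quasi} answers them in time $n^{O(\log n)}$, which would decide satisfiability.

Now let the fragment lie outside cases 1--3.
By Proposition~\ref{prop:known} and Theorems~\ref{thm:AR}--\ref{thm:AFEX}, the existence problem is $\NP$-hard if $\Ops$ contains $\AX$, $\AU$ or $\AR$, or one of $\AF,\AG$ together with one of $\EU,\ER$, or both $\AF$ and $\EX$.
Assume that none of this happens.

In the three rows with negation, $\EX$, $\EU$ and $\ER$ are hard by duality.
This settles the row $\lnot$.
The operators $\AF,\AG,\EF,\EG$ are hard in the row $\oplus$ by Theorem~\ref{thm:xor}, and in the last row by duality and Proposition~\ref{prop:known}.

In the four monotone rows we have $\Ops\not\subseteq\Ex$.
So $\Ops$ contains $\AF$ or $\AG$, and it is a subset of $\{\AF,\AG,\EF,\EG\}$ or of $\{\AG,\EX,\EF,\EG\}$.
\begin{itemize}
\item Without connectives, no such set lies outside case~1.
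\item With $\land,\lor$, Proposition~\ref{prop:known} applies.
\item With $\land$, the set contains $\AF$, $\{\AG,\EX\}$ or $\{\AG,\EF\}$, so Proposition~\ref{prop:known} or Theorem~\ref{thm:mixed} applies.
\item With $\lor$, the set contains $\{\AG,\EX\}$ or $\{\AG,\EF,\EG\}$, so that Theorem~\ref{thm:mixed} applies, or it equals $\{\AF,\AG,\EG\}$.
\end{itemize}
That last fragment is treated by Theorems~\ref{thm:switch} and~\ref{thm:exist}.
In all others the existence problem is $\NP$-hard, which gives item~4 by Proposition~\ref{prop:known}.
The existence problem is always in $\NP$, and in cases 1--3 the algorithms decide it in polynomial time.

Finally, the rows of the middle column contain $48$, $16$, $34$, $34$, $32$, $1$ and $1$ operator sets, which sum to $166$.
The right column adds $\{\AG\}$, $\{\AF,\AG\}$ and $\{\AF,\EG\}$, each with or without $\EF$.
\end{proof}

\section{Conclusion and outlook}
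We have classified submodel enumeration for CTL over all sets of operators and all finite sets of Boolean connectives.
Assuming $\FPT\ne\Wone$, exactly $172$ of the $7168$ fragments are output-polynomial, and all of these are in $\IncP$.

Two finer questions remain.
We do not know whether the six fragments in item~2 of Theorem~\ref{thm:main} have polynomial delay.
Also, the algorithms of Lemma~\ref{lem:four} and Section~\ref{sec:disj} store the solutions they have found, and it would be useful for debugging tools to know whether polynomial space suffices.

\end{document}
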